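# Nearly Optimal Operational Characteristics for Grishagin's Test Functions with Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization methods are often compared by their operational characteristics on Grishagin's random functions. We bound how good these characteristics can be when the coefficients are independent standard normal variables and the number $n$ of harmonics per variable grows. A trial returns the exact value and gradient. The goal is to come within $\varepsilon$ of a global minimizer with a fixed probability, where $n^{-3/2}\le\varepsilon\le n^{-1}\sqrt{\ln n}$. For the univariate analogue of the class, the optimal number of trials has order $n/\sqrt{\ln n}$. In two variables every method needs at least of order $n^2/\ln n$ trials, and an explicit method succeeds with probability tending to one after $O(n^2\ln\ln n/\ln n)$ trials. This method samples on circles and extrapolates to complex arguments. The gap of $\ln\ln n$ remains open.

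**Key words:** Global optimization, operational characteristics, random test functions, lower bounds, analytic continuation.

## 1. Introduction

We study the number of trials needed to solve

$$\min f(y),\qquad y\in D=[0,1]^N,\quad N\in\{1,2\},\tag{1.1}$$

for the random function

$$f(y)=-\Big\{\Big(\sum_j[A_ja_j(y)+B_jb_j(y)]\Big)^2+\Big(\sum_j[A'_ja_j(y)-B'_jb_j(y)]\Big)^2\Big\}^{1/2}.\tag{1.2}$$

Here $j$ runs over $\{1,\dots,n\}^N$, $a_j(y)=\prod_\nu\sin\pi j_\nu y_\nu$ and $b_j(y)=\prod_\nu\cos\pi j_\nu y_\nu$. For $N=2$ and $n=7$ this is the test class of Grishagin (1978) and Strongin (1978). We include the customary minus sign, which is not printed in formula (5.2) of Gergel (1997). The usual generator draws the coefficients uniformly from $[-1,1]$. Except in Remark 2, we take them to be independent and standard normal.

A *trial* returns $f(y)$ and, if $f(y)\ne0$, its gradient. A *method* is any measurable, possibly randomized, rule that chooses trial points in $D$ sequentially. It may know $n$ and the distribution of $f$. Its *operational characteristic* $p_s$ is the probability that one of the first $s$ trial points lies within distance $\varepsilon$ of a global minimizer. We assume throughout that

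$$n^{-3/2}\le\varepsilon\le n^{-1}\sqrt{\ln n}.\tag{1.3}$$

Gergel (1997) estimated operational characteristics on this class for two diagonal methods that use first derivatives, and compared them with grid search, random search and multistart. Later methods for Lipschitzian gradients were assessed by experiments on other random classes (Kvasov and Sergeyev (2012), Sergeyev and Kvasov (2015)). Such comparisons do not show how much room for improvement remains. Interpolation recovers $f^2$ from $(4n+1)^N$ values, so $O(n^N)$ trials suffice. We know of no better upper bound for (1.2), and of no nontrivial lower bound valid for all methods.

The closest earlier result is due to Hajek (1987). For a Gaussian sequence of length $n$ with covariance $a^{|i-j|}$, $0<a<1$, he showed that about $pn\ln(1/a)/\ln\ln n$ observations are necessary and sufficient to locate the maximum with probability $p$. Grünewälder *et al.* (2010) and Wüthrich *et al.* (2021) bound the expected error in function value for Gaussian processes, with lower bounds for specially chosen covariances. Arias-Castro *et al.* (2013) give lower bounds for finding a sparse signal by adaptive noisy linear measurements. These results do not cover (1.2), where correlations decay slowly and exact trials at nearby points carry information about distant regions.

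Let $S_N(n,p)$ be the least $s$ for which some method has $p_s\ge p$. For fixed $0<p<1$ and all large $n$ we prove

$$c_p\frac{n}{\sqrt{\ln n}}\le S_1(n,p)\le C_p\frac{n}{\sqrt{\ln n}},\tag{1.4}$$

$$c_p\frac{n^2}{\ln n}\le S_2(n,p)\le C\,\frac{n^2\ln\ln n}{\ln n}.\tag{1.5}$$

The positive constants $c_p,C_p$ depend only on $p$, and $C$ is absolute. Thus the global minimizer can be found with a number of trials that is a vanishing fraction of the number of coefficients, but the saving is only logarithmic. The upper bounds use no derivatives. The lower bounds allow them, and so apply to Gergel's methods and any modification of them.

Sections 2 and 3 describe the methods for one and two variables. Section 4 analyses them, and Section 5 proves the lower bounds.

## 2. Algorithm for the One-Dimensional Case

NOTATION. The following notation serves for both values of $N$. The letters $c,C$ denote positive absolute constants that may change from line to line. We take $n$ large in terms of all fixed parameters. Put

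$$x=\pi ny,\qquad\Omega=[0,\pi n]^N,\qquad\Omega_0=[\sqrt n,\pi n-\sqrt n]^N,\qquad u=\sqrt{2N\ln n}.$$

Let $X(x)$ and $Y(x)$ be the two sums in (1.2), multiplied by $(2^{N-1}/n^N)^{1/2}$, and let $F=X^2+Y^2$. A trial gives the value of $F$. A method succeeds when it comes within $\pi n\varepsilon$ of a global maximizer of $F$ on $\Omega$.

The functions $X,Y$ are independent, entire, and $2\pi n$-periodic in each variable. Their common covariance is

$$K(x,x')=\begin{cases}\kappa(x-x'),&N=1,\\ \kappa(x_1-x_1')\kappa(x_2-x_2')+\kappa(x_1+x_1')\kappa(x_2+x_2'),&N=2,\end{cases}\tag{2.1}$$

where $\kappa(z)=n^{-1}\sum_{j=1}^n\cos(jz/n)$. Summing a geometric series, and comparing a Riemann sum with its integral, gives

$$|\kappa(a)|\le\min\Big\{1,\frac{\pi}{\operatorname{dist}(a,2\pi n\mathbb Z)}\Big\},\qquad\Big|\kappa(z)-\frac{\sin z}z\Big|\le\frac{|z|e^{|\operatorname{Im}z|}}n\tag{2.2}$$

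for real $a$ and complex $z$.

APPROACH. The highest peak of $\sqrt F$ has height about $u$. By (2.2), it can shift the values of $(X,Y)$ at distance $\ell$ by about $u/\ell$. When $\ell\ll u$, this shift stands out against ordinary fluctuations, so two trials can test a whole interval. We reject intervals in successive rounds, as in the distilled sensing of Haupt *et al.* (2011).

SCHEME. The *interval method* has a parameter $r\ge1$.

1. Let $\ell_0$ be the largest power of 2 not exceeding $u/r$. Cover $\Omega_0$ by consecutive intervals of length $\ell_0$.
2. For each current interval $[b,b+\ell]$, make trials at $b-1$ and $b-1-\pi/2$. Its characteristic $R$ is the larger of the two values of $\sqrt F$.
3. Reject the interval if $R<u/(20\ell)$. Otherwise, if $\ell>1$, apply Steps 2 and 3 to both of its halves, and if $\ell=1$, retain it.
4. Apply the final search to the retained intervals.

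The *final search* acts on a family of retained unit cubes in dimension $N$. It first makes trials on the grid of step $1/100$ in each cube. Whenever a grid point has $\sqrt F\ge0.9u$, it makes trials on a $\pi n\varepsilon$-net of the unit ball around that point. By (1.3), such a net needs at most $Cn^{N/2}$ points.

## 3. Algorithm for the Two-Dimensional Case

APPROACH. Consider $X$ at a complex point $(x_1,x_2+ih)$, with $h$ of order $k$. Its ordinary fluctuations have size $e^h/\sqrt k$. A peak anywhere in an adjacent column of width 1 and height $k$ shifts it by about $ue^h/k$. One complex value therefore tests the whole column if $k\ll u^2$.

Trials at complex points are not allowed. However, the circle $x_1^2+x_2^2=k^2$ has the complex points $(j,i\sqrt{j^2-k^2})$ for $j>k$. We shall see that $O(k)$ trials on the real circle determine $F$ accurately enough at $k$ of these points. A square of area $k^2$ can thus be tested with $O(k)$ trials. The effect is related to superdirectivity of antenna arrays (Schelkunoff (1943)).

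SCHEME. The *circle method* uses

$$k=\Big\lfloor\frac{u^2}{40000\ln u}\Big\rfloor,\qquad m=55k,\qquad\Lambda=\frac u{50k}.\tag{3.1}$$

1. Cover $\Omega_0$ by a grid of squares of side $k$. Write each square as $o+[2k,3k]\times[0,k]$, with $o\in\mathbb R^2$.
2. For each square, evaluate
$$H(\vartheta)=F\big(o+k(\cos\vartheta,\sin\vartheta)\big)$$
at $\vartheta=2\pi l/(2m+1)$, $0\le l\le2m$. Let $Q$ be the interpolating trigonometric polynomial of degree at most $m$.
3. For each integer $j$ with $2k\le j<3k$, put $\alpha_j=\operatorname{arcosh}(j/k)$ and $h_j=\sqrt{j^2-k^2}$. Assign to the column $o+[j,j+1]\times[0,k]$ the characteristic
$$R=e^{-2h_j}|Q(i\alpha_j)|.\tag{3.2}$$
4. Retain the columns with $R\ge3\Lambda^2$, cut them into unit squares, and apply the final search.

In both methods all trial points lie within $O(u^2)$ of $\Omega_0$, and hence in $\Omega$.

## 4. Conditions of Success

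For $t=(x,\theta)$, with $\theta\in\mathbb R/2\pi\mathbb Z$, put

$$G(t)=X(x)\cos\theta+Y(x)\sin\theta,\qquad\sigma_t^2=\operatorname{Var}G(t)=K(x,x)\le2.$$

Then $\sqrt{F(x)}=\max_\theta G(x,\theta)$. Divide each side of $\Omega$, and the circle of angles, into equal steps of length between $1/(2u)$ and $1/u$. Extending this product grid over a full period in each $x_\nu$ gives the *period grid*. Its points with $x\in\Omega_0$ are called *nodes*. The number of nodes is $M\asymp n^Nu^{N+1}$, and the period grid has at most $CM$ points. By (2.2), $\sigma_t^2=1+O(1/n)$ whenever $x$ is within $O(u^2)$ of $\Omega_0$.

Let $\Psi$ be the upper tail of the standard normal law. For a standard normal pair $\xi,\xi'$ with correlation $\rho$, and $a\ge2$,

$$\mathsf P(\xi,\xi'\ge a)\le\Psi(a)e^{-a^2(1-\rho)/4},\tag{4.1}$$

$$\mathsf P(\xi,\xi'\ge a)\le(1+C|\rho|a^2)\Psi(a)^2\quad\text{if }|\rho|a^2\le2.\tag{4.2}$$

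For (4.1), bound the probability by that of $\xi+\xi'\ge2a$ and use that $e^{a^2/2}\Psi(a)$ decreases. For (4.2), integrate the derivative of the probability with respect to $\rho$, which is $(2\pi)^{-1}(1-\rho^2)^{-1/2}e^{-a^2/(1+\rho)}$.

The first lemma uses classical arguments for Gaussian extremes (see Leadbetter *et al.* (1983)).

LEMMA 1. *Fix $\lambda\ge1$. There is a level $v=u+o(1)$ such that*

$$\mathsf P(G(t)\ge v)\le C\lambda/M\quad\text{for every node }t,\tag{4.3}$$

*and such that the following event $\mathcal E$ has probability at least $1-C/\lambda-o(1)$:*

*(a) $|G|\le3u$ at all real arguments;*

*(b) for each global maximizer $x^*$ of $F$ on $\Omega$ there is a node $t=(x,\theta)$ with $|x-x^*|\le1/u$ and $G(t)\ge v$.*

*Proof.* Define $w$ by $M\Psi(w)=\lambda$ and put $v=w-5/u$. Then $w^2=u^2+O(\ln u)$, so $v=u+o(1)$ and (4.3) holds.

By Bernstein's inequality, all first and second partial derivatives of $G$ are bounded by $\sup|G|$. Take a maximizer of $G$, either over all real arguments or subject to $x\in\Omega$, and round each coordinate to the grid. In the second case, boundary coordinates do not move. The partial derivatives in all coordinates that move vanish at the maximizer. Hence rounding lowers $G$ by at most

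$$\tfrac12\big(3/(2u)\big)^2\sup|G|.\tag{4.4}$$

The probability that $G>2u$ somewhere on the period grid is at most $CMe^{-u^2}=o(1)$. Since $\sup G=\sup|G|$, (4.4) gives (a) with probability $1-o(1)$. Under (a), the loss (4.4) is less than $4/u$.

Next, with probability $1-o(1)$ we have $G<v$ at all grid points over $\Omega\setminus\Omega_0$. There are $n^{N-1/2+o(1)}$ such points. Outside bounded neighbourhoods of the corners we have $\sigma_t^2\le1.1$, so each point contributes probability at most $n^{-N/1.1+o(1)}$. The remaining $O(u^3)$ points contribute at most $n^{-N/2+o(1)}$ each.

It remains to prove

$$\mathsf P\big(\max_{\text{nodes}}G\ge w-1/u\big)\ge1-C/\lambda-o(1).\tag{4.5}$$

Let $Z$ count the nodes with $G(t)\ge w\sigma_t$. Then $\mathsf EZ=\lambda$. The correlation between two nodes is

$$\rho=\cos(\theta-\theta')\prod_\nu\kappa(x_\nu-x'_\nu)+O(1/n).$$

We have $0<\kappa(a)\le1-ca^2$ for $|a|\le1$. By (2.2), $|\kappa(a)|\le1-c$ for $1\le|a|\le\pi n$. Distinct nodes are at least $1/(2u)$ apart, so $1-\rho\ge c\min\{1,\operatorname{dist}(t,t')^2\}$.

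Fix $t$ and divide the nodes $t'$ into three groups.

- Over $\|x-x'\|_\infty\le10$, the factors $e^{-w^2(1-\rho)/4}$ from (4.1) sum to at most $C$.
- Over $10<\|x-x'\|_\infty\le n^{1/10}$ we have $\rho\le1/2$, and these factors sum to at most $n^{N/10-N/4+o(1)}$.
- For the remaining nodes $|\rho|\le Cn^{-1/10}$, and (4.2) applies.

Thus $\mathsf EZ^2\le C\lambda+(1+o(1))\lambda^2$. Chebyshev's inequality gives $\mathsf P(Z=0)\le C/\lambda+o(1)$. Since $w\sigma_t=w+O(u/n)$, (4.5) follows. ∎

LEMMA 2. *Suppose that $\mathcal E$ occurs and that the point $x$ of a node from (b) lies in a retained cube. Then the final search succeeds. In either method, the final search uses at most $C$ trials per retained cube, together with further trials whose expected number is $O(n^{0.7N})$.*

*Proof.* The grid of step $1/100$ has a point $x'$ with $\|x-x'\|_1\le1/100$. By (a) and Bernstein's inequality, $G(x',\theta)\ge v-0.03u\ge0.9u$. The unit ball around $x'$ contains $x^*$, so its net contains a successful trial.

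The cubes that can be retained form a fixed family with $O(n^N)$ grid points in total. At each of them $F/K(x,x)$ has the $\chi^2_2$ law, so $\mathsf P(\sqrt F\ge0.9u)=n^{-0.81N+o(1)}$. Each such event costs at most $Cn^{N/2}$ trials. ∎

THEOREM 1. *Let $N=1$, let the coefficients be Gaussian, and assume (1.3). For fixed $r\ge1$, the interval method fails with probability at most $Ce^{-r^2/400}+o(1)$. Its expected number of trials is at most $Crn/\sqrt{\ln n}$. Consequently the upper bound in (1.4) holds.*

*Proof.* Fix a node $t=(x,\theta)$ and a nested chain of the method's intervals containing $x$, of lengths $\ell_0,\ell_0/2,\dots,1$. For the interval of length $\ell$, both trial points are at distance between 1 and $4\ell$ from $x$. One of them, $x'$, has $|\sin(x-x')|\ge1/\sqrt2$. By (2.2), $|\kappa(x-x')|\ge1/(6\ell)$. Write

$$G(x',\theta)=\kappa(x-x')G(t)+\zeta,$$

where $\zeta$ is centred normal, independent of $G(t)$, and has variance at most 1.

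If $G(t)\ge v\ge0.9u$ and the interval is rejected, then $|\zeta|\ge u/(10\ell)$. Given $G(t)\ge v$, the probability that some interval of the chain is rejected is therefore at most

$$\sum_{l\ge0}2e^{-4^lr^2/200}\le Ce^{-r^2/200}.$$

Sum over the nodes using (4.3). By Lemmas 1 and 2, the probability of failure is at most $C/\lambda+C\lambda e^{-r^2/200}+o(1)$. Now take $\lambda=e^{r^2/400}$.

A fixed interval of length $\ell$ passes its test with probability at most $2e^{-u^2/(800\ell^2)}$. The expected cost of Steps 1–3 is therefore at most

$$\frac{Cn}{\ell_0}+\frac{Cn}u\sum_{\ell=1,2,4,\dots,\ell_0}\frac u\ell\,e^{-u^2/(800\ell^2)}\le\frac{Crn}u.$$

By Lemma 2, the expected cost of Step 4 is $O(ne^{-u^2/800}+n^{0.7})=o(n/u)$. To obtain (1.4), choose $r$ in terms of $p$ and apply Markov's inequality to the number of trials. ∎

THEOREM 2. *Let $N=2$, let the coefficients be Gaussian, and assume (1.3). With probability tending to one, the circle method succeeds within $Cn^2\ln\ln n/\ln n$ trials.*

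*Proof.* Fix $\lambda$ and the event $\mathcal E$ of Lemma 1. For a column, write $h=h_j$, $\alpha=\alpha_j$ and $z=o+(j,ih)$. Then

$$H(i\alpha)=F(z),\qquad0<\alpha<1.8,\qquad h\ge\sqrt3\,k,\qquad h^2+k^2\le9k^2.$$

(1) *Accuracy of the extrapolation.* The frequencies of $F$ in each variable lie in $[-2,2]$. Under (a), the maximum principle gives $|F(z')|\le9u^2e^{2(|\operatorname{Im}z'_1|+|\operatorname{Im}z'_2|)}$ on $\mathbb C^2$. Since $2\sqrt2\sinh2<11$, we get $|H(\vartheta)|\le9u^2e^{11k}$ for $|\operatorname{Im}\vartheta|\le2$. The $l$-th Fourier coefficient of $H$ is therefore at most $9u^2e^{11k-2|l|}$ in modulus.

Interpolation preserves the harmonics of order $|l|\le m$ and replaces every other harmonic by one of them. Hence

$$|Q(i\alpha)-H(i\alpha)|\le18u^2e^{11k}\sum_{|l|>m}e^{-0.2|l|}\le Cu^2.$$

On $\mathcal E$, every column therefore satisfies

$$\big|R-e^{-2h}|F(z)|\big|\le Cu^2e^{-2k}<\Lambda^2.\tag{4.6}$$

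(2) *Few columns are retained.* Since $z_1$ is real,

$$\mathsf E|X(z)|^2=\mathsf E|Y(z)|^2\le\frac2n\sum_{l=1}^ne^{2lh/n}\le\frac{e^{2h}}k.$$

Let $\zeta$ be any complex linear form in the coefficients with $\mathsf E|\zeta|^2\le e^{2h}/k$. Treating its real and imaginary parts separately and using (3.1), we obtain

$$\mathsf P(|\zeta|>\Lambda e^h)\le4e^{-\Lambda^2k/4}\le4u^{-4}.\tag{4.7}$$

By (4.6), a column retained on $\mathcal E$ has $\max\{|X(z)|,|Y(z)|\}>\Lambda e^h$. This has probability at most $8u^{-4}$. By Lemma 2, the cost of the final search on $\mathcal E$ is bounded by a random variable with expectation $O(n^2u^{-4}+n^{1.4})=o(n^2/k)$. Step 2 costs at most $(110k+1)\lceil\pi n/k\rceil^2$ trials. Thus, with a suitable $C$, the probability that $\mathcal E$ occurs and the total cost exceeds $Cn^2/k$ is $o(1)$.

(3) *The column of the highest peak is retained.* Let $t=(x,\theta)$ be a node with $x$ in the column. Then $|z_1-x_1|\le1$, so $\kappa(z_1-x_1)\ge\cos1$. Also $|z_2-x_2|\le3k$ and $|\sin(z_2-x_2)|\ge\sinh h$. The second term in (2.1) is at most $Ce^h/\sqrt n$ in modulus. By (2.2),

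$$|K(z,x)|\ge\frac{\cos1\cdot\sinh h}{3k}-\frac{Ce^h}{\sqrt n}\ge\frac{e^h}{12k}.$$

Define $\zeta_1$ and $\zeta_2$ by

$$G(z,\theta)=\sigma_t^{-2}K(z,x)G(t)+\zeta_1,\qquad G(z,\theta+\pi/2)=\zeta_2.$$

Both are uncorrelated with $G(t)$, hence independent of it, and both satisfy (4.7).

If $G(t)\ge v$, then $|\sigma_t^{-2}K(z,x)G(t)|\ge4\Lambda e^h$. If in addition $|\zeta_1|,|\zeta_2|\le\Lambda e^h$, then

$$|F(z)|=|G(z,\theta)^2+\zeta_2^2|\ge(9-1)\Lambda^2e^{2h},$$

and on $\mathcal E$ the column is retained by (4.6). By (4.3), the probability that $\mathcal E$ occurs and some node with $G(t)\ge v$ lies in no retained column is at most $C\lambda u^{-4}$.

Lemma 2 now gives success within $Cn^2/k$ trials with probability at least $1-C/\lambda-o(1)$. Neither the method nor this budget depends on $\lambda$, which is arbitrary. Finally, $k\asymp\ln n/\ln\ln n$. ∎

REMARK 1. The circle method does not need infinite precision. Errors of at most $e^{-100k}=n^{-o(1)}$ in the values of $F$ change $Q(i\alpha)$ by at most $(2m+1)e^{1.8m-100k}=o(1)$. So (4.6) and the proof of Lemma 2 remain valid.

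REMARK 2. Theorem 2 also holds for the usual uniform coefficients, rescaled to variance 1. These satisfy $\mathsf Ee^{aA_j}\le e^{a^2/2}$. Hence a linear form of variance 1 exceeds $a\ge0$ with probability at most $e^{-a^2/2}$. Two uncorrelated such forms exceed $a,b\ge0$ simultaneously with probability at most $e^{-(a^2+b^2)/2}$.

These bounds preserve (4.7) and the union bounds in Lemma 1. They also give the estimate in Lemma 2, after a union bound over the grid of angles. In part (3) they replace $C\lambda u^{-4}$ by $C\lambda u^{-3}$.

It remains to transfer (4.5), for which we use Lindeberg's argument as in Chatterjee (2005). Let $\chi$ be a smooth nondecreasing function equal to 0 below $-1/2$ and to 1 above $-1/4$, and consider

$$\chi\Big(u\Big[u^{-4}\ln\sum_{\text{nodes}}e^{u^4G(t)}-w\Big]\Big).$$

This quantity equals 1 if $Z>0$ and vanishes if $\max_{\text{nodes}}G<w-1/u$. Each coefficient enters $G(t)$ with weight $O(1/n)$, so the third derivative with respect to one coefficient is $O(u^Cn^{-3})$. Replacing the $4n^2$ Gaussian coefficients one at a time therefore changes the expectation by $o(1)$.

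## 5. Bounds for Arbitrary Methods

Fix a method. By conditioning on its random choices we may assume that it is deterministic. At each trial we reveal $X$, $Y$ and their gradients, which determine the result of the trial. These are $2(N+1)$ linear forms in the standard Gaussian vector $g$ of coefficients.

Let $\mathcal F_l$ be the information revealed by the first $l$ trials, and let $P_l$ be the orthogonal projector onto the span of the corresponding forms. The next trial point, and hence $P_{l+1}$, is determined by $\mathcal F_l$. By induction, the conditional law of $g$ given $\mathcal F_l$ is Gaussian with mean $P_lg$ and covariance $\mathrm{Id}-P_l$.

Write $G(t)=\langle g,\phi_t\rangle$ and $e_l(t)=|P_l\phi_t|^2$. Call a node $t=(x,\theta)$ *exposed after $l$ trials* if $e_l(t)>u^{-2}$, or if one of these trials lies within $4u$ of $x$. Let $\mathcal B_t$ be the event that $t$ is exposed after $s$ trials. The next lemma says that a method cannot strongly favour high nodes when deciding which ones to expose.

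LEMMA 3. *For every node $t$, with $v$ from Lemma 1,*

$$\mathsf P\big(\{G(t)\ge v\}\cap\mathcal B_t\big)\le C\,\mathsf P(G(t)\ge v)\,\mathsf P(\mathcal B_t)^{1/2}.$$

*Proof.* Let $L$ be the least $l<s$ such that $t$ is exposed after $l+1$ trials, and let $L=s$ if there is none. Then $L$ is a stopping time, $\mathcal B_t=\{L<s\}\in\mathcal F_L$, and $e_L(t)\le u^{-2}$. Put $V=\mathsf P(G(t)\ge v\mid\mathcal F_L)$. By the Cauchy–Schwarz inequality, it suffices to prove $\mathsf EV^2\le C\,\mathsf P(G(t)\ge v)^2$.

Take new independent standard normal variables $\xi_0,\xi_1,\xi_2$ and set

$$W=\langle P_Lg,\phi_t\rangle+(u^{-2}-e_L(t))^{1/2}\xi_0,\qquad G_\nu=W+(\sigma_t^2-u^{-2})^{1/2}\xi_\nu,\quad\nu=1,2.$$

Given $\mathcal F_L$, the variables $G_1$ and $G(t)$ have the same law. Hence $G_1$ is centred normal with variance $\sigma_t^2$. Dividing characteristic functions shows that $W$ is centred normal with variance $u^{-2}$. So $(G_1,G_2)$ is a Gaussian pair with correlation $(u\sigma_t)^{-2}$. Jensen's inequality and (4.2) give

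$$\mathsf EV^2\le\mathsf E\big[\mathsf P(G_1\ge v\mid\mathcal F_L,\xi_0)^2\big]=\mathsf P(G_1,G_2\ge v)\le C\,\mathsf P(G(t)\ge v)^2.\qquad∎$$

LEMMA 4. *If $N=2$, then after any $s$ trials the fraction of nodes with $e_s(t)>u^{-2}$ is at most $Csu^2/n^2$.*

*Proof.* For a fixed coefficient vector $g$, orthogonality shows that the average of $F$ over the period grid is $|g|^2/(2n^2)$. Since $G^2\le F$, the matrix $M^{-1}\sum_{\text{nodes}}\phi_t\phi_t^{\mathsf T}$ has norm at most $C/n^2$. The rank of $P_s$ is at most $6s$, so the average of $e_s(t)$ over the nodes is at most $Cs/n^2$. Markov's inequality completes the proof. ∎

In one variable the same argument gives $Csu^2/n$, which is too large by a factor $u$. Removing this factor requires control of arbitrary clusters of trial points. We use the Bernstein inequalities and the Fejér–Riesz theorem (see Zygmund (1959)). The analytic multiplier and the sum (5.3) below are in the spirit of Beurling and Malliavin (1967). The estimate of that sum is the classical one for Marcinkiewicz integrals.

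LEMMA 5. *If $N=1$, then after any $s$ trials the fraction of nodes with $e_s(t)>u^{-2}$ is at most $C(su+u^2)/n$.*

*Proof.* Distances, integrals and $L^2$ norms are taken on the circle $\mathbb R/2\pi n\mathbb Z$. Let $\mathcal T_d$ be the space of real trigonometric polynomials of degree at most $d$ in $\xi/n$. Let $x^1,\dots,x^s$ be the trial points.

(1) *A multiplier vanishing at the trial points.* Put $d=\lfloor n/8\rfloor$. Choose an orthonormal basis $\{\psi_l\}$ of the span of the reproducing kernels of $\mathcal T_d$ at the trial points, and define

$$q(\xi)=\frac{2\pi n}{2d+1}\sum_l\psi_l(\xi)^2.$$

Then $q\in\mathcal T_{2d}$, $0\le q\le1$, $q=1$ at every trial point, and $\int q\le Cs$. Divide the circle into $2n$ cells of length $\pi$. Bernstein's inequality in $L^1$ gives

$$\sum_{\text{cells }J}\max_Jq\le\frac1\pi\int q+\int|q'|\le Cs.\tag{5.1}$$

Call a cell *heavy* if $\max_Jq>1/2$, and *light* otherwise. If all cells are heavy, then $s\ge cn$ and the lemma is trivial. So assume that some cell is light.

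By the Fejér–Riesz theorem, $1-q^2=|\Phi|^2$ on the real axis, where $\Phi(z)$ is a polynomial in $e^{iz/n}$ of degree at most $4d$, and this polynomial has no zeros in the open unit disc. The function $\Phi$ vanishes at the trial points. In the upper half-plane, $|\Phi|\le1$ and $|\Phi'|\le4d/n\le1/2$. Put $\omega=-\ln(1-q^2)\ge0$. Poisson's formula gives

$$U(x):=-\ln|\Phi(x+i)|^2=\int\omega(\xi)\Pi(\xi-x)\,d\xi,\tag{5.2}$$

where the periodic Poisson kernel satisfies $\Pi(\xi)\asymp(1+|\xi|^2)^{-1}$.

(2) *The function $U$ is small at most nodes.* Partition the circle into blocks $J$ with weights $\ell_J$. A light cell is a block of weight $\max_Jq$. A maximal run of heavy cells is a block whose weight is its length. By (5.1), $\sum\ell_J\le Cs$.

Every block satisfies $\int_J\omega\le C\ell_J^2$. On a light cell this follows from $\omega\le2q^2$. At an endpoint $b$ of a heavy run we have $q(b)\le1/2$, so $|\Phi(b+i)|\ge\sqrt3/2-1/2$ and $U(b)\le C$. Then (5.2) gives $\int_J\omega\le C(1+\ell_J^2)\le C\ell_J^2$.

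Let $0<\eta\le1$, and let $\xi_J$ be the midpoint of $J$. For every block, remove the points within $\ell_J/\eta$ of $\xi_J$. The removed set has measure at most $Cs/\eta$. Outside it, (5.2) gives

$$U(x)\le C\sum_J\frac{\ell_J^2}{|x-\xi_J|^2}.\tag{5.3}$$

The integral of the right side over the remaining set is at most $C\eta\sum\ell_J\le C\eta s$. Hence $\{U>\eta^2\}$ has measure at most $Cs/\eta$. By (5.2), $U(x)\asymp U(x')$ whenever $|x-x'|\le1$. So the fraction of nodes with $U(x)>\eta^2$ is at most $Cs/(\eta n)$.

(3) *A bound for $e_s$ in terms of $U$.* Let $I\subset\mathcal T_n$ consist of the polynomials that vanish, together with their first derivatives, at all trial points. Let $I_0\subset I$ consist of those with mean zero. Write $\kappa_x(\xi)=\kappa(\xi-x)$.

The map $(A,B)\mapsto X$ is $\sqrt\pi$ times an isometry onto the polynomials of mean zero in $\mathcal T_n$. It sends the vector representing the form $X(x)$ to $\kappa_x$, and the orthogonal complement of the observed forms to $I_0$. The same holds for $Y$. Therefore

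$$\pi e_s(t)=\operatorname{dist}(\kappa_x,I_0)^2=\operatorname{dist}(\kappa_x,I)^2+\langle\kappa_x,\psi\rangle^2,\tag{5.4}$$

where $\psi$ is a unit vector spanning $I\ominus I_0$, or $\psi=0$ if $I=I_0$. We have $\langle\kappa_x,\psi\rangle=\pi(\psi(x)-\bar\psi)$, where $\bar\psi$ is the mean of $\psi$. The last term of (5.4) thus has average at most $C/n$ over the nodes. It exceeds $u^{-2}$ on a fraction at most $Cu^2/n$ of them.

To estimate the first term, put

$$\beta=\Phi(x+i)^2,\qquad E_x(\xi)=\frac1n\sum_{j=1}^ne^{-ij(\xi-x)/n}.$$

Then $|\beta|=e^{-U(x)}$, $\operatorname{Re}E_x=\kappa_x$, and $|E_x(\xi)|^2\le C\Pi(\xi-x)$. The harmonics of $\Phi^2$ have orders in $[0,n]$, and those of $E_x$ have orders in $[-n,-1]$. Since $\Phi^2$ has double zeros at the trial points, $\operatorname{Re}(\Phi^2E_x/\beta)$ belongs to $I$. Poisson's formula for $\Phi^2$ gives

$$\int|\Phi^2-\beta|^2\,\Pi(\xi-x)\,d\xi=\int|\Phi|^4\,\Pi(\xi-x)\,d\xi-|\beta|^2\le1-e^{-2U(x)}\le2U(x).$$

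It follows that

$$\operatorname{dist}(\kappa_x,I)^2\le\|(\Phi^2/\beta-1)E_x\|^2\le CU(x)e^{2U(x)}.$$

Take $\eta=c/u$ with $c$ small. By part (2), the right side is at most $u^{-2}$ outside a fraction $Csu/n$ of the nodes. Together with (5.4), this proves the lemma. ∎

THEOREM 3. *Let $N\in\{1,2\}$, let the coefficients be Gaussian, and assume (1.3). Fix $0<\tau\le1$. If $s\le\tau(n/\sqrt{\ln n})^N$, then every method satisfies*

$$p_s\le C\tau^{1/4}+o(1),$$

*where the term $o(1)$ does not depend on the method. Consequently the lower bounds in (1.4) and (1.5) hold.*

*Proof.* The fraction of nodes within $4u$ of a trial point is at most $Cs(u/n)^N$. By Lemmas 4 and 5, in every run the fraction of exposed nodes is at most $C\tau+o(1)$.

By (1.3), $\pi n\varepsilon+1/u\le4u$. So if the method succeeds and $\mathcal E$ occurs, some exposed node has $G(t)\ge v$. Lemmas 1 and 3 and the Cauchy–Schwarz inequality give

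$$p_s\le\frac C\lambda+\frac{C\lambda}M\sum_{\text{nodes}}\mathsf P(\mathcal B_t)^{1/2}+o(1)\le\frac C\lambda+C\lambda\sqrt\tau+o(1).$$

Take $\lambda=\tau^{-1/4}$. ∎

## 6. Conclusions

For Gaussian coefficients and accuracies in the range (1.3), the number of trials needed to reach a fixed success probability has been determined up to a constant factor in one variable, and up to a factor of order $\ln\ln n$ in two. In two variables, the attainable saving over interpolation is nearly the square of the best possible saving in one.

Three questions remain open: whether the factor $\ln\ln n$ is necessary, whether the lower bounds hold for uniform coefficients, and how far Gergel's own methods lie above the lower bound. The methods constructed here are tailored to the class (1.2) and have very large constants, so the results make no claim about performance at $n=7$.
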